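\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\frag}[1]{\ensuremath{\mathbf{K_N^{#1}}}}
\newcommand{\Bool}{\frag{Bool}}
\newcommand{\Horn}{\frag{Horn}}
\newcommand{\HornB}{\frag{Horn,\Box}}
\newcommand{\HornD}{\frag{Horn,\Diamond}}
\newcommand{\Krom}{\frag{Krom}}
\newcommand{\KromB}{\frag{Krom,\Box}}
\newcommand{\KromD}{\frag{Krom,\Diamond}}
\newcommand{\Core}{\frag{core}}
\newcommand{\CoreB}{\frag{core,\Box}}
\newcommand{\CoreD}{\frag{core,\Diamond}}
\newcommand{\TD}{\mathcal T_D}
\newcommand{\FD}{\mathcal F_D}
\newcommand{\G}{\mathcal G}
\newcommand{\up}{{\uparrow}}
\newcommand{\ext}[1]{[\![#1]\!]}

\title{On the Branching Thresholds of\\ Sub-Propositional Fragments of Modal Logic}
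\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Horn, Krom, and core fragments of modal logic restrict the shape of clauses.
Bresolin, Mu\~noz-Velasco, and Sciavicco proved that all three lose expressive power
when translations cannot use fresh letters, by arguments that work on any non-empty
class of frames. We determine when these separations survive the use of fresh letters
on trees with prescribed out-degrees. For one modality, and the trees in which every
world has between $a$ and $b$ children, where $2\le a\le b$, the Horn fragment expresses
every modal formula if and only if $b<a^2$, the Krom fragment if and only if $b<2a$,
and the core fragment if and only if $b=a$. In these cases the translations are
polynomial; in the others, a single propositional clause has no translation of any size.
More generally, for finitely many modalities and any prescribed sets of finite positive
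out-degrees, we determine the whole hierarchy over trees, box and diamond fragments
included. The tree shape matters: for one modality, over all frames with such prescribed
out-degrees, each of the three fragments expresses every modal formula exactly when a
single degree is allowed and that degree is at least two.
\end{abstract}

\section{Introduction}

Modal logic underlies many of the languages used to reason about programs, time, and
ontologies. In several of these uses the models are trees, and something is known in
advance about their branching: a system may offer at least two and at most five moves in
each state, for instance. Restricting the Boolean structure of formulas is a common way
of looking for simpler languages, and it has been applied to both modal
logics~\cite{CL94,Ngu04} and temporal logics~\cite{AKRZ13}.

The usual restrictions act on clauses. A \emph{Horn} clause has at most one positive
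literal, a \emph{Krom} clause has at most two literals, and a \emph{core} clause is both
Horn and Krom. Each of the resulting fragments has a \emph{box} and a \emph{diamond}
version, in which positive literals are built with one kind of operator only. Bresolin,
Mu\~noz-Velasco, and Sciavicco~\cite{BMS16} compared these nine fragments with each other
and with the full language. They distinguished a \emph{weak} hierarchy, in which
translations keep the alphabet, from a \emph{strong} one, in which they may add fresh
letters. They separated the Horn and Krom fragments from the full language in the weak
sense, by proofs that never alter the frame, and they proved several strong separations
for box and diamond fragments. They also suggested that most of their results carry over
to other logics, and asked for the rest of the strong hierarchy. The journal
version~\cite{BMS18} strongly separates Horn from the full language, and core from Krom,
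for $\mathbf K$, $\mathbf T$, $\mathbf{K4}$, and $\mathbf{S4}$. Its separations of Krom
from the full language, and of core from Horn, remain weak.

It is known that an upper bound on the number of successors can act as a hidden
disjunction. Hemaspaandra~\cite{Hem01} encoded graph colouring by disjunction-free
formulas at a world with three successors. She also proved that satisfiability of such
formulas is \textsc{PSpace}-complete when worlds have at most two successors, whereas on
serial frames it can be tested on pairs of conjuncts and is in \textsc{P}. Number
restrictions simulate disjunction in the description logic $\mathcal{EL}$~\cite{BBL05},
and the effect of frame conditions on the tractability of $\mathcal{EL}$ is studied
in~\cite{KWZ10}. These works concern satisfiability and subsumption, where the model can
be chosen. A translation must work on every given model. Its auxiliary labelling has to
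fit on the \emph{fewest} successors allowed, and it has to remain sound on the
\emph{most}. This is a promise condition of the kind studied in~\cite{BBKO21} for
approximate graph colouring.

In this paper we find exactly how far apart the two bounds may be. Over the trees in
which every world has between $a\ge2$ and $b$ children, the core, Krom, and Horn fragments
are strongly separated from the full language if and only if $b$ is at least
\[
a+1,\qquad 2a,\qquad a^2,
\]
respectively. Below its threshold, each fragment expresses all of modal logic. Thus the
separations of~\cite{BMS16,BMS18} cannot be made both strong and independent of the frame
class; on the full binary tree, even the core fragment loses nothing. We prove the
thresholds for several modalities and arbitrary sets of finite positive degrees
(Corollary~\ref{cor:thresholds}), and we compare all ten languages over each of these
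classes of trees (Theorem~\ref{th:hierarchy}). Finally, for one modality, we show that all
three thresholds become $a+1$ when frames need not be trees (Theorem~\ref{th:frames}).

\section{Preliminaries}

We use the languages of~\cite{BMS16}. Let $\tau$ be a set of $N\ge1$ modalities, with $N$
finite. The formulas of \Bool\ are given by
\[
\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\vee\varphi\mid
\Diamond_\alpha\varphi\mid\Box_\alpha\varphi\qquad(\alpha\in\tau),
\]
with the usual abbreviations and Kripke semantics. \emph{Positive literals} are given by
$\lambda::=\top\mid p\mid\Diamond_\alpha\lambda\mid\Box_\alpha\lambda$. For a possibly
empty word $\sigma=\alpha_1\ldots\alpha_s$ over $\tau$, let
$\nabla_\sigma=\Box_{\alpha_1}\ldots\Box_{\alpha_s}$. A \emph{clause} is a formula
\begin{equation}\label{eq:clause}
\nabla_\sigma(\lambda_1\wedge\ldots\wedge\lambda_n\rightarrow
\lambda_{n+1}\vee\ldots\vee\lambda_{n+m}),\qquad n,m\ge0,
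\end{equation}
with \emph{prefix} $\nabla_\sigma$; the part in parentheses is its \emph{matrix}. When
$m=0$ we write the matrix as $\neg(\lambda_1\wedge\ldots\wedge\lambda_n)$. A
\emph{clausal formula} is a conjunction of clauses. It belongs to \Horn\ if $m\le1$ in
every clause, to \Krom\ if $n+m\le2$ in every clause, and to \Core\ if both conditions
hold. A further superscript $\Box$ (resp., $\Diamond$) means that positive literals
contain no diamonds (resp., no boxes). Prefixes are never restricted. If $\gamma$ is
clausal, we read $\nabla_\sigma\gamma$ as the clausal formula obtained by putting
$\nabla_\sigma$ before each clause; it lies in every fragment that contains $\gamma$.

Let $\mathcal C$ be a class of frames, let $\psi$ be a formula over an alphabet
$\mathcal P$, and let $\varphi$ be a formula over $\mathcal P'\supseteq\mathcal P$. We say
that $\varphi$ \emph{expresses} $\psi$ over $\mathcal C$ if, for every $\mathcal P$-model
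$M$ on a frame in $\mathcal C$ and every world $w$,
\[
M,w\Vdash\psi\quad\Longleftrightarrow\quad
M',w\Vdash\varphi\text{ for some extension $M'$ of $M$ to $\mathcal P'$.}
\]
An extension keeps the frame and the valuation of $\mathcal P$, and the letters in
$\mathcal P'\setminus\mathcal P$ are called \emph{fresh}. We write
$\mathbf L\preceq_{\mathcal C}\mathbf L'$ if from each formula of $\mathbf L$ one can
compute a formula of $\mathbf L'$ that expresses it over $\mathcal C$. This is the strong
comparison of~\cite{BMS16}, also known as model-conservative
rewritability~\cite{KLWZ15}. A fragment $\mathbf L$ is \emph{expressively complete} over
$\mathcal C$ if $\Bool\preceq_{\mathcal C}\mathbf L$. Translations can be composed, and
they remain correct over subclasses of $\mathcal C$.

A \emph{profile} is a tuple $D=(D_\alpha)_{\alpha\in\tau}$ of non-empty sets of positive
integers. We put $a_\alpha=\min D_\alpha$ and $b_\alpha=\sup D_\alpha$, allowing
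$b_\alpha=\infty$. The class $\FD$ consists of the frames in which, for each $\alpha$, the
number of $\alpha$-successors of every world belongs to $D_\alpha$. Its subclass $\TD$
consists of the \emph{trees}, that is, the frames with a root from which each world is
reached by exactly one labelled path. For a tuple $d=(d_\alpha)_{\alpha\in\tau}$ of
positive integers, a tree is \emph{$d$-regular} if every world has exactly $d_\alpha$
$\alpha$-children for each $\alpha$. Our results depend on three conditions on $D$:
\begin{itemize}
\item[(H)] $b_\alpha<a_\alpha^2$ for some $\alpha$;
\item[(K)] $a_\alpha\ge2$ and $b_\alpha<2a_\alpha$ for some $\alpha$;
\item[(C)] $a_\alpha=b_\alpha\ge2$ for some $\alpha$.
\end{itemize}
Notice that (C) implies (K), and that (K) implies (H).

The models of a propositional Horn formula are closed under pointwise conjunction, and
those of a propositional Krom formula under pointwise majority of three
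(see~\cite{Sch78}). This explains our restriction to positive degrees. At a world with no
successors at all, every clausal formula reduces to a propositional one, so neither
\Horn\ nor \Krom\ is expressively complete over a class in which such a world occurs.

\section{Horn, Krom, and Core Fragments over Trees}

We begin with the translations, and then prove the matching lower bounds. The first lemma
is the standard renaming of subformulas, arranged so that only two kinds of clause fall
outside \CoreD.

\begin{lemma}\label{lem:normal}
From a formula $\psi$ one can compute in polynomial time a clausal formula that expresses
$\psi$ over all frames, and in which each clause either belongs to \CoreD\ or has one of
the forms $\nabla_\sigma(x\vee y)$ and $\nabla_\sigma\neg(x\wedge y\wedge z)$, for letters
$x,y,z$. If $\psi$ is propositional, all prefixes are empty.
\end{lemma}

\begin{proof}
Replace each $\Box_\alpha$ in $\psi$ by $\neg\Diamond_\alpha\neg$. For each occurrence
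$\chi$ of a subformula take fresh letters $t_\chi,f_\chi$, and let $\sigma(\chi)$ list the
modalities in whose scope $\chi$ lies, outermost first. Under the prefix
$\nabla_{\sigma(\chi)}$ put the matrices $t_\chi\vee f_\chi$ and
$\neg(t_\chi\wedge f_\chi)$, together with
\[
\begin{array}{ll}
t_\chi\leftrightarrow\chi&\text{if $\chi$ is $\top$ or a letter,}\\
t_\chi\leftrightarrow f_\xi&\text{if }\chi=\neg\xi,\\
t_\chi\leftrightarrow\Diamond_\alpha t_\xi&\text{if }\chi=\Diamond_\alpha\xi,\\
t_\xi\rightarrow t_\chi,\quad t_\zeta\rightarrow t_\chi,\quad
\neg(t_\chi\wedge f_\xi\wedge f_\zeta)\quad&\text{if }\chi=\xi\vee\zeta,
\end{array}
\]
where an equivalence stands for two implications. Add the clause $t_\psi$.

If $\psi$ holds at $w$, interpreting $t_\chi$ as $\chi$ and $f_\chi$ as $\neg\chi$
satisfies all clauses. Conversely, suppose that the clauses hold at $w$. By induction on
$\chi$, at every world reached from $w$ along $\sigma(\chi)$ the letter $t_\chi$ agrees
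with $\chi$, and $f_\chi$ agrees with $\neg\chi$. Hence $\psi$ holds at $w$.
\end{proof}

\begin{lemma}\label{lem:subst}
Let $\gamma$ express $\delta$ over $\FD$, with fresh letters that do not occur in
$\varphi$. Then $\varphi\wedge\nabla_\sigma\gamma$ expresses
$\varphi\wedge\nabla_\sigma\delta$ over $\TD$. If $\sigma$ is empty, it does so over $\FD$.
\end{lemma}

\begin{proof}
On frames in $\FD$, $\gamma$ implies $\delta$ at every world, which gives one direction.
For the other, let $\varphi\wedge\nabla_\sigma\delta$ hold at $w$. For each world $v$
reached from $w$ along $\sigma$, some valuation of the fresh letters makes $\gamma$ true at
$v$, and only its values on the submodel generated by $v$ matter. In a tree these
submodels are pairwise disjoint, and if $\sigma$ is empty there is only one of them. So
the valuations can be combined, without affecting $\varphi$.
\end{proof}

It remains to express the two exceptional matrices. In the next three proofs, $\alpha$ is
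a modality that witnesses the assumed condition. We omit it from $a_\alpha$, $b_\alpha$,
$\Box_\alpha$, and $\Diamond_\alpha$, and ``successor'' means $\alpha$-successor.

\begin{lemma}\label{lem:horn}
If {\rm(H)} holds, then a \HornD-formula expresses $x\vee y$ over $\FD$.
\end{lemma}

\begin{proof}
Take fresh letters $u$, $v$, and $c_{ij}$ for $1\le i,j\le a$, and the clauses
\[
\begin{array}{ll}
\Diamond c_{ij}&\text{for all }i,j,\\
\Box(c_{ij}\wedge c_{i'j'}\rightarrow u)&\text{whenever }i\ne i',\\
\Box(c_{ij}\wedge c_{i'j'}\rightarrow v)&\text{whenever }j\ne j',\\
(\Diamond u)\rightarrow x,\qquad(\Diamond v)\rightarrow y.\quad&
\end{array}
\]
Suppose that they hold at $w$. As $w$ has fewer than $a^2$ successors, one of them
satisfies two different letters $c_{ij}$ and $c_{i'j'}$. It therefore satisfies $u$ or
$v$, and $w$ satisfies $x$ or $y$.

Conversely, choose distinct successors $w_1,\ldots,w_a$ of $w$. If $x$ holds at $w$, make
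$c_{ij}$ true only at $w_j$, make $u$ true everywhere, and make $v$ false everywhere. Two
letters $c_{ij}$ that hold at the same world have the same second index, so all clauses
hold. If $y$ holds at $w$, make $c_{ij}$ true only at $w_i$, and exchange the roles of $u$
and $v$.
\end{proof}

\begin{lemma}\label{lem:krom}
If {\rm(K)} holds, then a \CoreD-formula expresses $\neg(x_1\wedge x_2\wedge x_3)$ over
$\FD$.
\end{lemma}

\begin{proof}
Consider the complete tripartite graph with parts $U_1,U_2,U_3$ of size $a$, and let $E_k$
be the set of its edges with no endpoint in $U_k$. Take a fresh letter $c_e$ for each edge
$e$, and the clauses
\[
\begin{array}{ll}
x_k\rightarrow\Diamond c_e&\text{for $k=1,2,3$ and $e\in E_k$,}\\
\Box\neg(c_e\wedge c_{e'})\quad&\text{for disjoint edges }e,e'.
\end{array}
\]
Suppose that $x_k$ is false at $w$. Let $U_k=\{u_1,\ldots,u_a\}$, and choose distinct
successors $w_1,\ldots,w_a$ of $w$. Make $c_e$ true at $w_i$ if $u_i\in e$, and false in
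all other cases. Edges placed at the same successor share a vertex, and every edge outside
$E_k$ is placed at some successor. So all clauses hold.

Now suppose that the clauses and $x_1,x_2,x_3$ all hold at $w$. Then every $c_e$ holds at
some successor. The edges placed at any one successor meet pairwise, so they lie in a star
(the set of edges through one vertex, its centre) or form a triangle. Hence at most $b$
stars and triangles cover all edges. We show that at least $2a$ are needed, which
contradicts (K).

Let $s_k$ be the number of vertices of $U_k$ that are not centres of stars in the cover.
By symmetry, assume that $s_1\ge s_2\ge s_3$. There are at least $3a-s_1-s_2-s_3$ stars.
None of them contains any of the $s_1s_2$ edges between non-centres in $U_1$ and
non-centres in $U_2$, and a triangle contains at most one such edge. So the size of the
cover is at least
\[
3a-s_1-s_2-s_3+s_1s_2\ \ge\ 3a-s_1+(s_1-2)s_2.
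\]
If $s_1\ge2$, this is at least $3a-s_1\ge2a$. If $s_1\le1$, it is at least $3a-2\ge2a$,
since $a\ge2$.
\end{proof}

\begin{lemma}\label{lem:core}
If {\rm(C)} holds, then a \Core-formula expresses $x\vee y$ over $\FD$.
\end{lemma}

\begin{proof}
Take fresh letters $c,n_1,\ldots,n_a,u_1,\ldots,u_a$ and, for all $i\ne j$, the clauses
\[
\Diamond n_i,\qquad\Box\neg(n_i\wedge n_j),\qquad\Diamond c,\qquad
\Box(c\rightarrow u_j),\qquad\Box(n_i\rightarrow u_j).
\]
Add $(\Box u_1)\rightarrow x$, and $(\Box u_j)\rightarrow y$ for $2\le j\le a$.

Suppose that these clauses hold at $w$. As $w$ has exactly $a$ successors, they can be
listed as $w_1,\ldots,w_a$ with $n_i$ true at $w_i$. The letter $c$ holds at some $w_j$.
Then $u_j$ holds at $w_j$ because of $c$, and at every other $w_i$ because of $n_i$. Thus
$\Box u_j$ holds at $w$, and so does $x$ or $y$.

Conversely, let $x\vee y$ hold at $w$, and list its successors as $w_1,\ldots,w_a$. Put
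$k=1$ if $x$ holds at $w$, and $k=2$ otherwise. Make $n_i$ true only at $w_i$, and $c$ only
at $w_k$. Make $u_k$ true everywhere and, for $j\ne k$, make $u_j$ true everywhere except at
$w_j$. The displayed clauses hold, and so do the added ones, because $\Box u_j$ is true at
$w$ only for $j=k$.
\end{proof}

\begin{theorem}\label{th:upper}
For every fixed profile $D$, the following fragments are expressively complete over $\TD$,
with translations computable in polynomial time:
\begin{enumerate}
\item \HornD\ and \Horn, if {\rm(H)} holds;
\item \KromD, \KromB, and \Krom, if {\rm(K)} holds;
\item \Core, if {\rm(C)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
Start from the formula of Lemma~\ref{lem:normal}, and use Lemma~\ref{lem:subst} to replace
clauses one at a time, with new fresh letters each time. Under (H), replacing the matrices
$x\vee y$ by Lemma~\ref{lem:horn} gives a \HornD-formula. Under (K), replacing the matrices
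$\neg(x\wedge y\wedge z)$ by Lemma~\ref{lem:krom} gives a \KromD-formula. Under (C),
replacing both kinds by Lemmas~\ref{lem:krom} and~\ref{lem:core} gives a \Core-formula.
The size of the formulas in these three lemmas depends only on $D$.

For \KromB, notice that every modal literal in our \KromD-formula has the form
$\Diamond_\alpha z$, for a letter $z$. If it occurs under the prefix $\nabla_\sigma$,
replace it by $\neg\Box_\alpha\bar z$ with $\bar z$ fresh, and add
$\nabla_{\sigma\alpha}(z\vee\bar z)$ and $\nabla_{\sigma\alpha}\neg(z\wedge\bar z)$.
\end{proof}

We now turn to the lower bounds. Given several tree models of a formula, we build a new
one while keeping its branching as small as possible. For Horn formulas the construction
amounts to the product of models used in~\cite{BMS16}. Products square the degree, so for
Krom and core formulas we need a more economical construction, in which each new world is
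described by a family of sets of old worlds.

A \emph{linked family} on a finite non-empty set $X$ is a non-empty, upward closed
collection $\G$ of non-empty subsets of $X$, any two of which intersect. We call it
\begin{itemize}
\item \emph{principal} if it has the form $\up S=\{A\subseteq X:S\subseteq A\}$;
\item \emph{centred} (at $x$) if some point $x$ belongs to all its members;
\item \emph{maximal} if it contains $A$ or $X\setminus A$ for every $A\subseteq X$.
\end{itemize}
Maximal linked families are a classical notion in topology~\cite{Ver72}. Every collection
of pairwise intersecting non-empty subsets of $X$ extends to one. Indeed, enlarge the
collection as far as possible. The result is upward closed and contains $X$; and a set $A$
outside it is disjoint from one of its members, so that $X\setminus A$ belongs to it.

Fix pairwise disjoint $d$-regular tree models $M_1,\ldots,M_k$, over one alphabet, with
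roots $\rho_1,\ldots,\rho_k$. Let $X_\sigma$ be the finite non-empty set of worlds reached
from these roots along $\sigma$, and let $\ext{\lambda}_\sigma$ be the set of worlds in
$X_\sigma$ that satisfy $\lambda$. For $B\subseteq X_{\sigma\alpha}$ put
\[
\begin{aligned}
\exists B&=\{x\in X_\sigma:\text{some $\alpha$-child of $x$ is in }B\},\\
\forall B&=\{x\in X_\sigma:\text{every $\alpha$-child of $x$ is in }B\}.
\end{aligned}
\]
Since $d_\alpha\ge1$, we have $\forall B\subseteq\exists B$. Let $\G$ be a linked family on
$X_\sigma$. A non-empty list $\G_1,\ldots,\G_h$ of linked families on $X_{\sigma\alpha}$ is
a \emph{$\Diamond$-splitting} of $\G$ if
\[
\G_1\cup\ldots\cup\G_h=\{B:\exists B\in\G\},
\]
and a \emph{$\Box$-splitting} of $\G$ if
\[
\G_1\cap\ldots\cap\G_h=\{B:\forall B\in\G\}.
\]
It is a \emph{splitting} if it is both. Repeating an entry affects neither property.

A \emph{linked tree} is a tree $T$ in which each world $t$, reached from the root along
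$\sigma$, carries a linked family $\G_t$ on $X_\sigma$. We regard it as a model by making a
letter $p$ true at $t$ if and only if $\ext{p}_\sigma\in\G_t$. We say that $T$
\emph{respects diamonds} (resp., \emph{boxes}) if, for all $t$ and $\alpha$, the families at
the $\alpha$-children of $t$ form a $\Diamond$-splitting (resp., a $\Box$-splitting) of
$\G_t$.

\begin{lemma}\label{lem:preserve}
Let $\varphi$ be a clausal formula that is true at $\rho_1,\ldots,\rho_k$, and let $T$ be a
linked tree that respects each kind of operator occurring in the positive literals of
$\varphi$. Then $\varphi$ is true at the root of $T$ in each of the following cases:
\begin{enumerate}
\item $\varphi$ belongs to \Horn\ and every $\G_t$ is principal;
\item $\varphi$ belongs to \Krom\ and every $\G_t$ is maximal;
\item $\varphi$ belongs to \Core.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t$ is reached along $\sigma$, and $\lambda$ is a positive literal built with respected
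operators, then
\[
T,t\Vdash\lambda\quad\Longleftrightarrow\quad\ext{\lambda}_\sigma\in\G_t.
\]
For letters this is the definition, and for $\top$ it holds because $X_\sigma\in\G_t$. The
inductive steps follow from the definitions of the two kinds of splitting, since
$\ext{\Diamond_\alpha\lambda}_\sigma=\exists\ext{\lambda}_{\sigma\alpha}$ and
$\ext{\Box_\alpha\lambda}_\sigma=\forall\ext{\lambda}_{\sigma\alpha}$.

Consider a clause~(\ref{eq:clause}) of $\varphi$, and a world $t$ of $T$ that is reached
along $\sigma$ and satisfies $\lambda_1,\ldots,\lambda_n$. Put
$A_i=\ext{\lambda_i}_\sigma$ and $A=X_\sigma\cap A_1\cap\ldots\cap A_n$. Then
$A_1,\ldots,A_n\in\G_t$. Since the clause holds at all the roots $\rho_j$,
\[
A\subseteq A_{n+1}\cup\ldots\cup A_{n+m}.
\]
There are three possibilities.
\begin{itemize}
\item $m=0$. Either $\G_t$ is principal or $n\le2$. In both cases $A\ne\emptyset$, which
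contradicts the inclusion. So no such $t$ exists.
\item $m=1$. Either $\G_t$ is principal or $n\le1$. In both cases $A\in\G_t$, and hence
$A_{n+1}\in\G_t$.
\item $m=2$. Then we are in case 2 and $n=0$. As $A_1\cup A_2=X_\sigma$ and $\G_t$ is
maximal, it contains $A_1$ or $A_2$.
\end{itemize}
Thus the matrix holds at every world of $T$ reached along $\sigma$.
\end{proof}

The three thresholds are the lengths of the splittings in the next lemma. In each item the
new families satisfy the same hypothesis as the old one, so the step can be repeated at
every depth with the same bound.

\begin{lemma}\label{lem:split}
Let $\G$ be a linked family on $X_\sigma$, and let $\alpha\in\tau$. The following
splittings on $X_{\sigma\alpha}$ exist.
\begin{enumerate}
\item If $\G=\up S$ with $|S|=2$, then $\G$ has a splitting into $d_\alpha^2$ families of
the same form.
\item If $\G$ is maximal and has a two-element member, then $\G$ has a splitting into
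$2d_\alpha$ maximal families, each with a two-element member.
\item If $\G$ is centred, then it has a $\Diamond$-splitting into $d_\alpha$ centred
families, a $\Box$-splitting into one centred family, and a splitting into $d_\alpha+1$
centred families.
\end{enumerate}
If $d_\alpha=1$, one family suffices in every case.
\end{lemma}

\begin{proof}
Write $X=X_\sigma$ and $Y=X_{\sigma\alpha}$, and let ``child'' mean $\alpha$-child. If
$d_\alpha=1$, the parent map is a bijection from $Y$ to $X$, and the copy of $\G$ along this
bijection is a splitting by itself. This proves the last statement.

\medskip\noindent
1. Let $S=\{x,x'\}$, and take the families $\up\{y,y'\}$, where $y$ is a child of $x$ and
$y'$ is a child of $x'$. A set $B$ contains one of these pairs if and only if
$S\subseteq\exists B$. It contains all of them if and only if $S\subseteq\forall B$.

\medskip
For the other two items define, for $y\in Y$,
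\[
\mathcal E_y=\{B\subseteq Y:y\in B\text{ and }\exists B\in\G\},\qquad
\mathcal A=\{B\subseteq Y:\forall B\in\G\}.
\]

\noindent
2. Let $\{x,x'\}\in\G$ with $x\ne x'$, and let $y$ range over the $2d_\alpha$ children of
$x$ and $x'$. We claim that any two members $B,B'$ of $\mathcal E_y\cup\mathcal A$, equal
or not, intersect. If both are in $\mathcal E_y$, they share $y$. Otherwise we may assume
that $B'\in\mathcal A$. We have $\exists B\in\G$ whether $B$ is in $\mathcal E_y$ or in
$\mathcal A$, because $\forall B\subseteq\exists B$. As $\G$ is linked, there is
$z\in\exists B\cap\forall B'$. Some child of $z$ lies in $B$, and this child also lies in
$B'$.

Extend $\mathcal E_y\cup\mathcal A$ to a maximal linked family $\G_y$ on $Y$. Let $y'$ be a
child of whichever of $x,x'$ is not the parent of $y$. Then
$\exists\{y,y'\}=\{x,x'\}\in\G$, so $\G_y$ has the two-element member $\{y,y'\}$. It
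remains to check that the families $\G_y$ form a splitting.
\begin{itemize}
\item[(i)] If $\exists B\in\G$, then $\exists B$ meets $\{x,x'\}$. So $B$ contains one of
our points $y$, and $B\in\mathcal E_y\subseteq\G_y$.
\item[(ii)] If $\forall B\in\G$, then $B\in\mathcal A\subseteq\G_y$ for every $y$.
\item[(iii)] If $\exists B\notin\G$, then
$\forall(Y\setminus B)=X\setminus\exists B\in\G$ by maximality. By (ii), every $\G_y$
contains $Y\setminus B$, so none contains $B$.
\item[(iv)] If $\forall B\notin\G$, then
$\exists(Y\setminus B)=X\setminus\forall B\in\G$. By (i), some $\G_y$ contains
$Y\setminus B$, and so does not contain $B$.
\end{itemize}

\noindent
3. Let $\G$ be centred at $x$, and let $y$ range over the $d_\alpha$ children of $x$. If
$\forall B\in\G$, then $x\in\forall B$, so $y\in B$; also $\exists B\in\G$. Hence
$\mathcal A\subseteq\mathcal E_y$. Both collections are upward closed and contain $Y$, so
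they are linked families centred at $y$. If $\exists B\in\G$, then $x\in\exists B$, so $B$
belongs to some $\mathcal E_y$. Thus the families $\mathcal E_y$ form a
$\Diamond$-splitting. By definition, $\mathcal A$ alone is a $\Box$-splitting. Since
$\mathcal A\subseteq\mathcal E_y$ for every $y$, the $d_\alpha+1$ families together form a
splitting.
\end{proof}

\begin{theorem}\label{th:lower}
For every profile $D$, the following hold over $\TD$:
\begin{enumerate}
\item if {\rm(H)} fails, no \Horn-formula expresses $p\vee q$;
\item if {\rm(K)} fails, no \Krom-formula expresses $p\wedge q\rightarrow r$;
\item if {\rm(C)} fails, no \Core-formula expresses either of these two clauses;
\item no formula of \CoreD\ or \CoreB\ expresses either of them.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $\varphi$ expresses the clause $\psi$ in question, and put
$d_\alpha=a_\alpha$ for all $\alpha$. If $\psi$ is $p\vee q$, take two $d$-regular tree
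models whose roots $\rho_1,\rho_2$ have the valuations $\{p\}$ and $\{q\}$. If $\psi$ is
$p\wedge q\rightarrow r$, take a third one as well, whose root $\rho_3$ has the valuation
$\{p,q,r\}$. All roots satisfy $\psi$, so we can extend the models to make $\varphi$ true at
the roots.

For $p\vee q$, let $\G=\up\{\rho_1,\rho_2\}$, which is principal and centred. For
$p\wedge q\rightarrow r$, let
\[
\G=\begin{cases}
\{A\subseteq\{\rho_1,\rho_2,\rho_3\}:|A|\ge2\}&\text{in item 2,}\\
\up\{\rho_1,\rho_3\}\cup\up\{\rho_2,\rho_3\}&\text{in items 3 and 4.}
\end{cases}
\]
The former family is maximal and has a two-element member, and the latter is centred at
$\rho_3$. In every case, $\psi$ is false at the root of a linked tree whose root carries
$\G$: for $p\vee q$ both letters are false there, and for $p\wedge q\rightarrow r$ the
letters $p,q$ are true and $r$ is false.

We grow such a tree level by level, using the corresponding item of Lemma~\ref{lem:split}
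at every world and for every modality. If $a_\alpha=1$, we need one $\alpha$-child.
Otherwise we need $a_\alpha^2$ of them in item~1, $2a_\alpha$ in item~2, and $a_\alpha+1$ in
item~3. In item~4 we use only the $\Diamond$-splittings, or only the $\Box$-splittings, of
Lemma~\ref{lem:split}(3), and so need at most $a_\alpha$. In each case the hypothesis
ensures that $D_\alpha$ contains a number $e_\alpha$ at least as large as the number needed.
By repeating families we obtain an $e$-regular linked tree, whose frame is in $\TD$. Its
root satisfies $\varphi$ by Lemma~\ref{lem:preserve}, but does not satisfy $\psi$. This is
a contradiction.
\end{proof}

\begin{corollary}\label{cor:thresholds}
For every profile $D$, the following hold over $\TD$:
\begin{enumerate}
\item each of \Horn\ and \HornD\ is expressively complete if and only if {\rm(H)} holds;
\item each of \Krom, \KromB, and \KromD\ is expressively complete if and only if {\rm(K)}
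holds;
\item \Core\ is expressively complete if and only if {\rm(C)} holds.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{th:upper} and~\ref{th:lower}.
\end{proof}

\section{Box and Diamond Fragments over Trees}

In this section we show that the strong hierarchy has no further thresholds. We use two
results of~\cite{BMS16}. First, \Krom, \KromB, and \KromD\ can be translated into one
another, with fresh letters, over all frames~\cite[Theorems~8 and~9]{BMS16}. Second, if a
\HornB-formula holds at a world under two valuations on the same frame, then it holds
there under their intersection~\cite[Lemma~4]{BMS16}.

One profile is degenerate. If every $D_\alpha$ is $\{1\}$, boxes and diamonds coincide, so
each fragment is equivalent to its box and diamond versions. By Theorem~\ref{th:lower},
\Horn\ and \Krom\ are then incomparable, and both lie strictly between \Core\ and \Bool.
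For the other profiles we need three more separations.

\begin{lemma}\label{lem:boxdia}
If $b_\beta\ge2$, then the following hold over $\TD$:
\begin{enumerate}
\item no \HornB-formula expresses $\Diamond_\beta p$;
\item no \CoreD-formula expresses $(\Box_\beta p)\rightarrow q$;
\item if {\rm(H)} fails, no \HornD-formula expresses $p\rightarrow\Box_\beta q$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each item, suppose that $\varphi$ is such a formula.

\medskip\noindent
1. Here the argument of~\cite[Theorem~5]{BMS16} applies. Take a tree in $\TD$ whose root
has distinct $\beta$-children $y_1,y_2$. For $i=1,2$, the valuation that makes $p$ true only
at $y_i$ has an extension that satisfies $\varphi$ at the root. Under the intersection of
the two extensions, $\varphi$ holds at the root, but $p$ holds nowhere.

\medskip\noindent
2. Choose $d_\alpha\in D_\alpha$ for each $\alpha$, with $d_\beta\ge2$, and take two
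$d$-regular tree models. In $M_1$, let $p$ and $q$ hold everywhere. In $M_2$, let $q$ hold
nowhere, and let $p$ hold only at one $\beta$-child of the root. Both roots satisfy
$(\Box_\beta p)\rightarrow q$, so we can extend the models to satisfy $\varphi$ there.

Start from $\G=\up\{\rho_1,\rho_2\}$, regarded as centred at $\rho_1$, and grow a
$d$-regular linked tree with the $\Diamond$-splittings of Lemma~\ref{lem:split}(3). Its root
satisfies $\varphi$ by Lemma~\ref{lem:preserve}, and does not satisfy $q$. The
$\beta$-children of the root carry the families $\mathcal E_y$, where $y$ is a
$\beta$-child of $\rho_1$. The set $B=\ext{p}_\beta$ contains each such $y$, and
$\exists B=\{\rho_1,\rho_2\}\in\G$. So $B$ belongs to each $\mathcal E_y$, and the root
satisfies $\Box_\beta p$. This is a contradiction.

\medskip\noindent
3. Put $d_\alpha=a_\alpha$, and choose $e_\alpha\in D_\alpha$ with
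$e_\alpha\ge a_\alpha^2$ for each $\alpha$, and with $e_\beta\ge2$. Then
$e_\beta>a_\beta$. Take two $d$-regular tree models, with $p$ and $q$ true everywhere in
$M_1$ and false everywhere in $M_2$. Both roots satisfy $p\rightarrow\Box_\beta q$, so we
can extend the models to satisfy $\varphi$ there.

Give each world $t$ of $M_1$ the family $\up\{t\}$. This is a linked tree that respects
diamonds. Choose a $\beta$-child $y$ of $\rho_1$ and a $\beta$-child $y'$ of $\rho_2$. Add
$e_\beta-a_\beta$ new $\beta$-children to the root, each carrying $\up\{y,y'\}$, and grow an
$e$-regular tree from each of them by Lemma~\ref{lem:split}(1). The resulting frame is in
$\TD$, and all families are principal. Diamonds are still respected at the root, because
$\up\{y,y'\}\subseteq\up\{y\}$. By Lemma~\ref{lem:preserve}, the root satisfies $\varphi$.
But it also satisfies $p$, while its new children do not satisfy $q$.
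\end{proof}

\begin{theorem}\label{th:hierarchy}
Let $D$ be a profile with $b_\beta\ge2$ for some $\beta$. Identify \KromB\ and \KromD\ with
\Krom, and let $\mathbf L,\mathbf L'$ be among the eight remaining languages. Then
$\mathbf L\preceq_{\TD}\mathbf L'$ if and only if at least one of the following holds:
\begin{enumerate}
\item $\mathbf L$ is syntactically contained in $\mathbf L'$;
\item $\mathbf L'$ is \Horn\ or \HornD, and {\rm(H)} holds;
\item $\mathbf L'$ is \Krom, and {\rm(K)} holds;
\item $\mathbf L'$ is \Core, and {\rm(C)} holds.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are sufficient by Theorem~\ref{th:upper}. Suppose that none of them holds;
in particular, $\mathbf L'$ is not \Bool. For each $\mathbf L'$, the table lists the
languages $\mathbf L$ that are not contained in it, together with a formula that belongs to
all languages on that line.
\[
\renewcommand{\arraystretch}{1.3}
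\begin{array}{l|l|l}
\mathbf L'&\mathbf L&\text{formula}\\ \hline
\Horn&\Krom,\ \Bool&p\vee q\\
\HornD&\text{those containing }\CoreB&p\rightarrow\Box_\beta q\\
\HornB&\text{those containing }\CoreD&\Diamond_\beta p\\
\Krom&\HornB,\ \HornD,\ \Horn,\ \Bool&p\wedge q\rightarrow r\\
\Core&\HornB,\ \HornD,\ \Horn,\ \Bool&p\wedge q\rightarrow r\\
&\Krom&p\vee q\\
\CoreD&\text{those containing }\CoreB&(\Box_\beta p)\rightarrow q\\
&\HornD&p\wedge q\rightarrow r\\
\CoreB&\text{those containing }\CoreD&\Diamond_\beta p\\
&\HornB&p\wedge q\rightarrow r
\end{array}
\]
On each line, the formula cannot be expressed in $\mathbf L'$ over $\TD$. This follows from
Theorem~\ref{th:lower} for the propositional formulas, and from Lemma~\ref{lem:boxdia} for
the others.
\end{proof}

In particular, \HornB, \CoreB, and \CoreD\ are not expressively complete over any $\TD$.
Over all frames, \HornB\ and \HornD\ are incomparable~\cite{BMS16}; over $\TD$ under (H),
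the former is strictly weaker than the latter. As a by-product, the lower bounds also
complete the strong hierarchy in its original setting.

\begin{corollary}
Over all frames, and also over all serial frames, the relation $\preceq$ between the ten
languages is syntactic containment, once \KromB\ and \KromD\ are identified with \Krom.
\end{corollary}

\begin{proof}
Both classes contain $\TD$ for the profile with $D_\alpha=\{1,2\}$ for all $\alpha$, which
satisfies none of (H), (K), and (C). Apply Theorem~\ref{th:hierarchy}.
\end{proof}

\section{Fragments over Frames with Shared Successors}

Lemmas~\ref{lem:horn}--\ref{lem:core} hold over all of $\FD$. Our translations use the tree
shape only in Lemma~\ref{lem:subst}, to label the successors of different worlds
independently. We now show that this use is essential unless the degree is constant. In
this section there is a single modality, which we omit from the notation.

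\begin{theorem}\label{th:frames}
Let $N=1$, let $D$ be a profile, and let $\mathbf L$ be one of \Horn, \HornD, \Krom,
\KromB, \KromD, and \Core. Then $\mathbf L$ is expressively complete over $\FD$ if and only
if $a=b\ge2$.
\end{theorem}

\begin{proof}
Suppose first that $a=b\ge2$. We move all choices to the world of evaluation. Let $\psi$
have modal depth $n$, and let $\mathcal P$ be the set of its letters. View the set $S$ of
words over $\{1,\ldots,a\}$ of length at most $n$ as a finite tree with root $\varepsilon$.
Let $\Theta$ be the set of valuations $\theta:S\rightarrow2^{\mathcal P}$ that make $\psi$
true at $\varepsilon$. For $\theta\in\Theta$ and $s\in S$ take a fresh letter
$z_{\theta,s}$, and let $\gamma$ be the conjunction of the \CoreD-clauses
\[
\begin{array}{ll}
\Box^{|s|}(z_{\theta,s}\rightarrow p)&\text{for }p\in\theta(s),\\
\Box^{|s|}\neg(z_{\theta,s}\wedge p)&\text{for }p\in\mathcal P\setminus\theta(s),\\
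\Box^{|s|}(z_{\theta,s}\rightarrow\Diamond z_{\theta,si})
  &\text{for $|s|<n$ and $1\le i\le a$},\\
\Box^{|s|+1}\neg(z_{\theta,si}\wedge z_{\theta,sj})\quad
  &\text{for $|s|<n$ and $1\le i<j\le a$}.
\end{array}
\]
Put $\delta=\bigvee_{\theta\in\Theta}z_{\theta,\varepsilon}$. We claim that
$\gamma\wedge\delta$ expresses $\psi$ over $\FD$.

Let $\psi$ hold at $w$. Order the successors of each world, put $w_\varepsilon=w$, and let
$w_{si}$ be the $i$-th successor of $w_s$. Let $\theta(s)$ be the valuation at $w_s$. Then
$(S,\theta)$ is the unravelling from $w$ to depth $n$, so $\theta\in\Theta$. Making each
$z_{\theta,s}$ true only at $w_s$, and all other fresh letters false everywhere, satisfies
$\gamma\wedge\delta$ at $w$.

Conversely, let $\gamma$ and some $z_{\theta,\varepsilon}$ hold at $w$. Suppose that $v$ is
reached from $w$ in $|s|$ steps and satisfies $z_{\theta,s}$. Then $v$ agrees with
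$\theta(s)$ on $\mathcal P$. If $|s|<n$, then the $a$ successors of $v$ satisfy the letters
$z_{\theta,s1},\ldots,z_{\theta,sa}$, one each. By induction on $n-|s|$, the world $v$ agrees
with the node $s$ of $(S,\theta)$ on all $\mathcal P$-formulas of depth at most $n-|s|$.
Hence $\psi$ holds at $w$, and the claim is proved.

Since $\delta$ is propositional, Lemma~\ref{lem:normal} replaces it by clauses with empty
prefixes. For these, Lemma~\ref{lem:subst} applies over $\FD$. The replacements in the proof
of Theorem~\ref{th:upper} now yield a formula of $\mathbf L$.

\medskip
For the other direction, if $a=1$ then Theorem~\ref{th:lower} already applies to
$\TD\subseteq\FD$. So let $2\le a<e$ with $e\in D$. It suffices to treat \Horn\ and \Krom.
Take the full $a$-ary tree of height two, with root $\rho$, and add a set $Z$ of $a$ further
worlds. Let $Z$ be the set of successors of each leaf of this tree and of each world in $Z$.
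The resulting frame is in $\FD$. Let $v_1,v_2$ be distinct leaves with a common parent $u$,
and let $v_3$ be a third leaf. Give $v_1$ the valuation $\{p\}$, give $v_2$ the valuation
$\{q\}$, and make $p,q,r$ true everywhere else. Put
\[
\begin{array}{lll}
\psi=\Box\Box(p\vee q),&f(c_1,c_2,c_3)=c_1\wedge c_2&\text{for }\Horn,\\
\psi=\Box\Box(p\wedge q\rightarrow r),\quad&
f(c_1,c_2,c_3)=\operatorname{majority}(c_1,c_2,c_3)\quad&\text{for }\Krom.
\end{array}
\]
Suppose that a formula $\varphi$ of the fragment expresses $\psi$; in the Horn case we
discard $r$ from the model. As $\psi$ holds at $\rho$, we can extend the model so that
$\varphi$ holds there.

Add $e-a$ new successors to $u$, each with successor set $Z$. The frame remains in $\FD$. At
each new world $v$, let the value of every letter be $f$ applied to its values at
$v_1,v_2,v_3$. The same rule then holds for every positive literal: a literal other than a
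letter has the same value at $v_1,v_2,v_3$, and $v$, and $f(c,c,c)=c$.

Since $f(c_1,c_2,c_3)\in\{c_1,c_2\}$, the value of any positive literal at $v$ already occurs
at an old successor of $u$. So no positive literal changes its value at $u$, and therefore
none does at any other old world. The new worlds are reached from $\rho$ only in exactly two
steps. Thus we only need to check, at $v$, the matrices of the clauses of $\varphi$ with
prefix $\Box\Box$. These hold at $v_1,v_2,v_3$, and hence at $v$, because conjunction
preserves Horn matrices and majority preserves Krom matrices. So $\varphi$ still holds at
$\rho$. But $v$ falsifies $p\vee q$ in the first case, and $p\wedge q\rightarrow r$ in the
second, so $\psi$ fails at $\rho$. This is a contradiction.
\end{proof}

\section{Conclusions}

We have determined the strong hierarchy of the fragments of~\cite{BMS16} over every class
of trees given by sets of finite positive out-degrees. The weak separations of the Horn,
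Krom, and core fragments from the full language hold regardless of the frames, but their
strong forms need a sufficiently wide gap between the least and the greatest degree.
Table~\ref{tab:summary} gives the picture for one modality. For example, when the least
degree is three, the core fragment ceases to be expressively complete once degree four is
allowed, the Krom fragment at degree six, and the Horn fragment at degree nine.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c}
&\Core&\Krom, \KromB, \KromD&\Horn, \HornD\\ \hline
$b=a$&yes&yes&yes\\
$a<b<2a$&no&yes&yes\\
$2a\le b<a^2$&no&no&yes\\
$a^2\le b$&no&no&no
\end{tabular}
\caption{Expressive completeness with fresh letters over $\TD$, for one modality, where
$a=\min D\ge2$ and $b=\sup D$.}
\label{tab:summary}
\end{table}

Two questions are left open. The translation of Theorem~\ref{th:frames} has doubly
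exponential size, whereas those over trees are polynomial, and we do not know the optimal
size over frames of constant degree. We also do not know whether similar thresholds exist
for the reflexive or transitive closures of our trees, which are frames for the other
logics considered in~\cite{BMS18}.

\end{document}
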